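# When Does Metric Entropy Characterize Learnability Under a Family of Probability Measures?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Vidyasagar proved that a class of decision rules is learnable under a family of probability measures if and only if its metric entropy is uniformly bounded, provided the family is totally bounded or has an interior point. In this paper, total boundedness is replaced by a much weaker hypothesis: from a sample, one can construct a measure of bounded mass that approximately dominates the unknown distribution. Three exact results are then proved. i) A closed convex family satisfies this hypothesis if and only if the entropy criterion is valid on all of its closed convex subfamilies. The proof refutes the conjecture that the criterion is valid for every closed convex family. ii) For arbitrary families on the Boolean cube, polynomial entropy implies polynomial sample complexity on every subfamily if and only if the hypothesis holds with polynomial parameters. iii) For convex families on the cube, this implication holds for the family itself if and only if exponentially many of its members suffice to detect every event of appreciable probability.**

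***Index Terms*—PAC learning, class of distributions, metric entropy, domination, convexity, sample complexity.**

## I. Introduction

In two-class pattern classification, labeled observations are used to select a rule from a class $\mathcal D$. The selected rule should be nearly as good as the best one in the class, and the number of observations needed should be bounded uniformly over a known family $\mathcal P$ of feature distributions. If $\mathcal P$ has one member, this is possible exactly when $\mathcal D$ has finite covering numbers [3]. If $\mathcal P$ contains all distributions, it is possible exactly when $\mathcal D$ has finite Vapnik–Chervonenkis (VC) dimension [5]. Both answers amount to *uniformly bounded metric entropy* (UBME) over $\mathcal P$. This condition is always necessary, but it is not always sufficient [9].

It is therefore natural to ask which families make UBME sufficient for every class. Kulkarni and Vidyasagar [15] showed that totally bounded families and families with an interior point do so, both notions referring to total variation. They conjectured that all closed convex families do so as well.

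Several later results bear on this question. Vidyasagar, Balaji, and Hammer [20] showed that learnability is preserved under closure of the family, but not under convex closure. Hopkins, Kane, Lovett, and Mahajan related learnability to covers built from unlabeled samples [12]. They also proved that UBME suffices when the distances between rules can be estimated in a suitable sense [13]. That hypothesis involves the class, and it holds automatically for families that can be estimated in total variation. Blanchard, Shetty, and Rakhlin [4] characterized the families under which all VC classes have uniform covers. Lechner and Ben-David [16] ruled out certain characterizations of learnability by a dimension. The value of knowing the feature distribution is studied further in [7], [8], and [10]. We know of no earlier necessary and sufficient condition on the family for the validity of the entropy criterion.

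The present paper shows that the distribution need not be estimated at all. It is enough to find, from a sample, an approximate upper bound on it whose total mass is bounded. The resulting theorem and its corollary contain both cases of [15], all families that can be estimated in total variation, all uniformly integrable families, and families of none of these kinds.

We then prove converses. For closed convex families on any space, the new condition is necessary for the criterion to hold on all closed convex subfamilies. In particular, the conjecture of [15] is false. On $\{0,1\}^n$, with the usual requirement of polynomial sample size, the condition is necessary and sufficient for the criterion to hold on all subfamilies of an *arbitrary* family. In the same setting, we determine exactly which convex families satisfy the criterion themselves.

## II. Formulation and Previous Results

Let $(X,\mathcal S)$ be a measurable space, $\mathcal D\subseteq\mathcal S$ a nonempty class of decision rules, and $\mathcal P$ a nonempty family of probability measures. Sets are identified with their indicators. The observations $(x_i,y_i)$ are independent and identically distributed, with $x_i\sim P\in\mathcal P$ and an arbitrary conditional distribution of $y_i\in\{0,1\}$. Write $R(D)=\Pr\{D(x)\ne y\}$ and $R^*=\inf_{D\in\mathcal D}R(D)$.

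*Definition 1:* The *sample complexity* $m(\epsilon,\delta,\mathcal D,\mathcal P)$ is the least $m$ for which some estimator $(X\times\{0,1\})^m\to\mathcal D$ returns a rule $H$ with $R(H)\le R^*+\epsilon$, with probability at least $1-\delta$, for all $P\in\mathcal P$ and all conditional distributions. The class is *learnable* if this number is finite for all $\epsilon,\delta>0$.

Put
$$d_P(A,B)=P(A\Delta B),\qquad \overline d_{\mathcal P}=\sup_{P\in\mathcal P}d_P .$$
Note that $|R(A)-R(B)|\le d_P(A,B)$. Let $N(\epsilon,\mathcal D,d)$ be the least number of closed $d$-balls of radius $\epsilon$, centered in $\mathcal D$, that cover $\mathcal D$.

*Definition 2:* The class satisfies the *UBME condition* if
$$\overline N(\epsilon)=\overline N(\epsilon,\mathcal D,\mathcal P):=\sup_{P\in\mathcal P}N(\epsilon,\mathcal D,d_P)<\infty\quad\text{for all }\epsilon>0 .$$

Topological terms for families refer to the total variation metric. The result to be improved is the following.

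*Theorem 1 ([15]):* If $\mathcal P$ is totally bounded or has an interior point, then learnability with respect to $\mathcal P$ is equivalent to the UBME condition.

As in [15], the usual measurability conditions on estimators and VC classes are assumed. We collect three standard facts, the first of which is due to Benedek and Itai [3].

*Lemma 1:*

1) $\overline N(2\epsilon)\le 2^{m(\epsilon,1/2,\mathcal D,\mathcal P)+1}$.
2) Given a list of $K$ rules, minimize the empirical risk on $\lceil(2/\epsilon^2)\ln(2K/\delta)\rceil$ fresh observations. With probability at least $1-\delta$, the resulting risk is within $\epsilon$ of the best in the list.
3) There are at least $e^{k/8}$ vectors in $\{0,1\}^k$ that pairwise differ in more than $k/4$ positions.

*Proof:* For 1), take $K$ rules that are pairwise more than $2\epsilon$ apart in $d_P$, and use each as a noiseless target. For fixed $x_1,\dots,x_m$, the estimator has at most $2^m$ outputs, each within $\epsilon$ of at most one target. Hence $K/2\le2^m$. A maximal such collection is a $2\epsilon$-cover. Statement 2) follows from Hoeffding's inequality [11] and a union bound. For 3), the same inequality shows that a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ vectors, so the vectors can be chosen greedily. □

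## III. Families of Measures Dominated from Samples

*Definition 3:* A finite measure $\nu$ is an *$\epsilon$-envelope* of $P$ if
$$P(A)\le\nu(A)+\epsilon\quad\text{for all }A\in\mathcal S. \tag{1}$$
For $b\ge1$ and an integer $s\ge0$, the family $\mathcal P$ is *$(\epsilon,b,s)$-dominated* if there is a map $\mathbf x\mapsto\nu_{\mathbf x}$ from $X^s$ to measures of mass at most $b$ such that
$$P^s\{\mathbf x:\nu_{\mathbf x}\text{ is an }\epsilon\text{-envelope of }P\}\ge\tfrac12\quad\text{for all }P\in\mathcal P .$$
It is *sample dominated* if such $b$ and $s$ exist for every $\epsilon>0$. It is *uniformly dominated* if one can always take $s=0$.

A totally bounded family is uniformly dominated, since the sum of the members of an $\epsilon$-cover is a common envelope. More generally, uniform domination is the classical property of uniform absolute continuity [2], called generalized smoothness in [4]. A family that can be estimated in total variation is sample dominated with $b=1$. One-sided estimates like (1) appear in [6] under the name of coverage.

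An envelope need not belong to $\mathcal P$, so the UBME condition does not bound the covering numbers under it. We therefore replace it by a few members of the family.

*Definition 4:* Measures $Q_1,\dots,Q_M\in\mathcal P$ form an *$(\epsilon,\gamma)$-detector* for $\mathcal P$ if, for all $A\in\mathcal S$,
$$\sup_{P\in\mathcal P}P(A)>\epsilon\quad\Longrightarrow\quad\max_jQ_j(A)>\gamma .$$
The least such $M$ is denoted by $T(\epsilon,\gamma,\mathcal P)$.

The next proof combines a greedy selection, as in [4], with the second-moment argument behind the Johnson bound of coding theory. Related estimates for families with a common envelope are used in reinforcement learning [21].

*Lemma 2:* Suppose that a measure $\nu$ of mass at most $b$ is an $\epsilon$-envelope of every member of $\mathcal P$. Then $T(2\epsilon,\epsilon^2/(2b),\mathcal P)\le2b/\epsilon$. Moreover, any class $\mathcal D$ can be partitioned into at most
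$$\overline N\big(\epsilon^2/(4b)\big)^{2b/\epsilon}$$
cells of $\overline d_{\mathcal P}$-diameter at most $2\epsilon$.

*Proof:* Let $\gamma=\epsilon^2/(2b)$. For as long as possible, choose $P_t\in\mathcal P$ and $A_t\in\mathcal S$ with
$$P_t(A_t)>2\epsilon,\qquad P_i(A_t)\le\gamma\quad(i<t).$$
Suppose that $k\ge1$ pairs have been chosen. Let $f_t$ be the density of the minimum $P_t\wedge\nu$ with respect to $\nu$, and let $g_t=f_t1_{A_t}$. Then $0\le g_t\le1$. By (1), the measure $P_t-P_t\wedge\nu$ has mass at most $\epsilon$, so
$$G:=\sum_{t=1}^k\int g_t\,d\nu>k\epsilon .$$
For $i<t$ we have $\int g_ig_t\,d\nu\le\int_{A_t}f_i\,d\nu\le P_i(A_t)\le\gamma$. The Cauchy–Schwarz inequality now gives
$$G^2\le b\int\Big(\sum_tg_t\Big)^2d\nu\le b(G+k^2\gamma)<bG+G^2/2 .$$
Thus $G<2b$ and $k<2b/\epsilon$. When the selection stops, the chosen measures form a $(2\epsilon,\gamma)$-detector.

For each chosen $P_i$, partition $\mathcal D$ into at most $\overline N(\gamma/2)$ cells of $d_{P_i}$-diameter at most $\gamma$. By the detector property, the common refinement of these partitions has the required diameter. □

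*Theorem 2:* If $\mathcal P$ is sample dominated, then a class is learnable with respect to $\mathcal P$ if and only if it satisfies the UBME condition. More precisely, if $\mathcal P$ is $(\epsilon,b,s)$-dominated and $\ell=\lceil\log_2(2/\delta)\rceil$, then
$$m(3\epsilon,\delta,\mathcal D,\mathcal P)\le \ell s+\left\lceil\frac{4b}{\epsilon^3}\ln\overline N\Big(\frac{\epsilon^2}{4b}\Big)+\frac2{\epsilon^2}\ln\frac{4\ell}\delta\right\rceil. \tag{2}$$

*Proof:*

"*Only if*" Apply Lemma 1, part 1).

"*If*" Compute measures $\nu_1,\dots,\nu_\ell$ from independent batches of $s$ feature vectors. Let $\mathcal P_i$ consist of the members of $\mathcal P$ for which $\nu_i$ is an $\epsilon$-envelope. Apply Lemma 2 to each nonempty $\mathcal P_i$, and take one rule from each cell. This produces a list of at most $\ell\,\overline N(\epsilon^2/(4b))^{2b/\epsilon}$ rules. If the list is empty, return any rule.

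With probability at least $1-2^{-\ell}\ge1-\delta/2$, the true distribution belongs to some $\mathcal P_i$. The list then contains a rule of risk at most $R^*+2\epsilon$. Selecting from the list by Lemma 1, part 2), with $\delta/2$ in place of $\delta$, proves (2). □

The estimator just described is automatically measurable when $\nu_{\mathbf x}$ takes countably many values, each on a measurable set. This includes the case $s=0$.

The second case of Theorem 1 can be absorbed into the same argument. Call $Y\in\mathcal S$ *free* if there is a $\lambda>0$ such that, for every finitely supported probability $U$ on $Y$, some $Q\in\mathcal P$ satisfies $Q\ge\lambda U$.

*Corollary 1:* Suppose that $Y$ is free and that $\mathcal P$ is sample dominated when (1) is required only for $A\subseteq X\setminus Y$. Then learnability is equivalent to the UBME condition.

*Proof:* Assume UBME. If $\mathcal D$ shatters $k$ points of $Y$, take $U$ uniform on them. Lemma 1, part 3), gives $k\le8\ln\overline N(\lambda/8)$. Consequently, the sets $(D\Delta D')\cap Y$, with $D,D'\in\mathcal D$, form a VC class. By the $\epsilon$-net theorem [5], there is an $r$, independent of $P$, such that with probability at least $1-\delta$ a sample of size $r$ meets every one of these sets whose probability exceeds $\epsilon$.

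The proof of Lemma 2 applies unchanged to the restrictions of the measures to $X\setminus Y$. In the proof of Theorem 2, use the resulting cells, and subdivide them according to the values of the rules on $r$ further sample points. The list grows by a factor of at most $2^r$. With probability at least $1-3\delta/2$, it contains a $3\epsilon$-cover for $d_P$. Lemma 1 completes the proof. □

If $P_0$ is an interior point, the measures $(1-\lambda)P_0+\lambda U$ show that $X$ is free. Thus the choices $Y=\emptyset$ and $Y=X$ recover both parts of Theorem 1.

## IV. Convex Families of Measures

Sample domination is inherited by subfamilies, and hence so is the conclusion of Theorem 2. For closed convex families, no weaker hypothesis has this consequence.

*Theorem 3:* Let $\mathcal P$ be closed and convex. The following are equivalent.

1) $\mathcal P$ is uniformly dominated.
2) $\mathcal P$ is sample dominated.
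3) For every subfamily of $\mathcal P$ and every class, UBME is equivalent to learnability.
4) For every closed convex subfamily of $\mathcal P$ and every countable class, UBME is equivalent to learnability.

*Proof:* The implications "1) ⇒ 2)" and "3) ⇒ 4)" are immediate, and "2) ⇒ 3)" is Theorem 2. For "4) ⇒ 1)", the Appendix constructs a counterexample to 4) inside every closed convex family for which 1) fails. □

The family of all distributions on the integers is not uniformly dominated. The conjecture in [15, Sec. VII] therefore has a negative answer.

*Corollary 2:* On a countable space, there are a closed convex family and a countable class that satisfies the UBME condition but is not learnable.

Convexity does, however, improve the dependence of covering numbers on the size of a detector. The common refinement used in Lemma 2 gives an entropy linear in that size. The next lemma gives a squared logarithm. Its proof adapts the counting argument of Alon, Ben-David, Cesa-Bianchi, and Haussler [1].

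*Lemma 3:* Let $Q_1,\dots,Q_M$, $M\ge1$, be an $(\epsilon,\gamma)$-detector for $\mathcal P$ whose convex hull is contained in $\mathcal P$. If $N=\overline N(\gamma/16)$ is finite, then
$$\ln N(\epsilon,\mathcal D,\overline d_{\mathcal P})\le12(1+\ln N)\ln^2(2MN^2).$$

*Proof:* For each $j$, partition $\mathcal D$ into at most $N$ cells of $d_{Q_j}$-diameter at most $\gamma/8$. A *test* consists of an index $j$ and two cells of the $j$th partition, called its sides, such that all $d_{Q_j}$-distances between the sides exceed $\gamma/2$. There are at most $W=MN^2$ tests. Any two rules more than $\epsilon$ apart in $\overline d_{\mathcal P}$ lie on opposite sides of some test.

Say that $\mathcal B\subseteq\mathcal D$ *shatters* a set of tests if every choice of one side from each test is realized by a member of $\mathcal B$. Suppose that $k\ge1$ tests, with indices $j_1,\dots,j_k$, are shattered. The measure $Q=k^{-1}\sum_iQ_{j_i}$ belongs to $\mathcal P$. By Lemma 1, part 3), at least $e^{k/8}$ rules are pairwise more than $\gamma/8$ apart in $d_Q$. Hence $k\le8\ln N$. The number $\sigma(\mathcal B)$ of shattered sets of tests, including the empty set, therefore satisfies
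$$\sigma(\mathcal B)\le(2W)^{8\ln N}. \tag{3}$$

Now let the members of $\mathcal B$ be pairwise more than $\epsilon$ apart in $\overline d_{\mathcal P}$. We claim that $|\mathcal B|\ge(2W)^r$ implies $\sigma(\mathcal B)\ge2^r$. This is clear for $r=0$. For $r\ge1$, form $W(2W)^{r-1}$ disjoint pairs in $\mathcal B$. Some test $\tau$ separates at least $(2W)^{r-1}$ of them. Let $\mathcal B_0$ and $\mathcal B_1$ be the parts of $\mathcal B$ on its two sides. A set shattered by either part omits $\tau$ and is shattered by $\mathcal B$. A set shattered by both parts is still shattered by $\mathcal B$ after $\tau$ is added. By induction,
$$\sigma(\mathcal B)\ge\sigma(\mathcal B_0)+\sigma(\mathcal B_1)\ge2^r .$$

Comparison with (3) gives $r\le12\ln N\ln(2W)$. Thus
$$\ln|\mathcal B|\le\big(1+12\ln N\ln(2W)\big)\ln(2W)\le12(1+\ln N)\ln^2(2W).$$
A maximal such $\mathcal B$ is an $\epsilon$-cover. □

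## V. Two Necessary and Sufficient Conditions

We now consider sequences of families $\mathcal P_n$ and classes $\mathcal D_n$ on $X=\{0,1\}^n$. A quantity is called *polynomial* if it is at most $(n/\epsilon)^c$, for some constant $c$, whenever $n\ge1$ and $0<\epsilon\le1/2$.

*Definition 5:* The sequence $(\mathcal D_n)$ has *polynomial entropy* with respect to $(\mathcal P_n)$ if $\ln\overline N(\epsilon,\mathcal D_n,\mathcal P_n)$ is polynomial. It is *polynomially learnable* if $m(\epsilon,\delta,\mathcal D_n,\mathcal P_n)/\ln(2/\delta)$ is polynomial, uniformly in $\delta\le1/2$.

Only sample size is at issue here, not computation. By Lemma 1, polynomial learnability implies polynomial entropy. To describe when the converse holds, let $E(\epsilon,b,\mathcal P)$ be the least length of a list of measures, each of mass at most $b$, that contains an $\epsilon$-envelope of every $P\in\mathcal P$.

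*Theorem 4:* For an arbitrary sequence of families $(\mathcal P_n)$, the following are equivalent.

1) For all subfamilies $\mathcal Q_n\subseteq\mathcal P_n$ and all classes $\mathcal D_n$, polynomial entropy with respect to $(\mathcal Q_n)$ is equivalent to polynomial learnability.
2) There is a polynomial $b$ such that $\ln E(\epsilon,b,\mathcal P_n)$ is polynomial.
3) $\mathcal P_n$ is $(\epsilon,b,s)$-dominated with $b$ and $s$ polynomial.

*Theorem 5:* For a sequence of convex families $(\mathcal P_n)$, the following are equivalent.

1) For all classes $\mathcal D_n$, polynomial entropy with respect to $(\mathcal P_n)$ is equivalent to polynomial learnability.
2) There is a $\gamma=\gamma(n,\epsilon)>0$ such that $1/\gamma$ and $\ln T(\epsilon,\gamma,\mathcal P_n)$ are polynomial.

The implication "1) ⇒ 2)" holds without convexity.

The proofs require some preliminary results. Put $L=2|X|=2^{n+1}$, the number of possible labeled observations. For fixed $\gamma$, the *pattern* of a measure $Q$ is the collection $\{A\subseteq X:Q(A)>\gamma\}$. Patterns are traces of half-spaces of $\mathbb R^{|X|}$ on the $2^{|X|}$ indicator vectors. Half-spaces have VC dimension $|X|+1$, so Sauer's lemma (see [5]) bounds the number of patterns by
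$$(2^{|X|}+1)^{|X|+1}\le2^{L^2}. \tag{4}$$
In the next three lemmas, $0<\epsilon\le1/2$, $m\ge1$ is an integer, and
$$K=L^{m+1},\qquad\gamma=\frac{\epsilon}{8(m+2)\ln L}. \tag{5}$$

*Lemma 4:* Suppose that, for $i=1,\dots,K$, we have $P_i(A_i)>\epsilon$ and $P_i(x)\le\gamma$ for every $x\in A_i$. Then there are sets $D_i\subseteq A_i$ such that $\mathcal D=\{\emptyset,D_1,\dots,D_K\}$ satisfies
$$m(\epsilon/4,1/2,\mathcal D,\{P_1,\dots,P_K\})>m .$$

*Proof:* Choose the $D_i$ independently, each uniformly among the subsets of $A_i$. Say that $H\subseteq X$ *serves* $i$ if $P_i(H\Delta D_i)\le\epsilon/4$. Fix $H$ and write $a=P_i(A_i)$. The variable $P_i((H\Delta D_i)\cap A_i)$ is a weighted sum of independent fair bits. Its mean is $a/2$, and the squared weights sum to at most $\gamma a$. By Hoeffding's inequality,
$$\Pr\{H\text{ serves }i\}\le e^{-a/(8\gamma)}\le L^{-(m+2)} .$$
The probability that $H$ serves at least $L$ indices is therefore at most $(KL^{-(m+2)})^L=L^{-L}$. Since $2^{|X|}L^{-L}<1$, the $D_i$ can be fixed so that every $H$ serves fewer than $L$ indices.

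An estimator using at most $m$ observations has at most $L^m$ possible outputs. Some index $i$ is served by none of them. The estimator then fails surely under $P_i$ with noiseless target $D_i$. □

Call a class *thin* for a family $\mathcal Q$ if
$$\ln\overline N(t,\mathcal D,\mathcal Q)\le2\ln L+1/t\quad\text{for all }t>0 .$$
Sequences of thin classes have polynomial entropy. The class in Lemma 4 satisfies $\ln|\mathcal D|\le(m+2)\ln L\le1/\gamma$, which takes care of all $t<\gamma$. It is therefore thin for $\mathcal Q$ as soon as
$$\overline N(\gamma,\mathcal D,\mathcal Q)\le L^2. \tag{6}$$

*Lemma 5:* If $m(\epsilon/4,1/2,\mathcal D,\mathcal P)\le m$ for every class $\mathcal D$ that is thin for $\mathcal P$, then $T(\epsilon,\gamma,\mathcal P)\le L^{m+2}$.

*Proof:* Say that $Q$ *detects* $A$ if $Q(A)>\gamma$. Begin a list by including, for each singleton detected by some member of $\mathcal P$, one such member. Let $\mathcal A$ be the collection of sets with $\sup_PP(A)>\epsilon$ that the list does not yet detect. While $\mathcal A$ is nonempty and some $Q\in\mathcal P$ detects at least a fraction $1/K$ of it, add $Q$ to the list and update $\mathcal A$.

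Since $2^{|X|}e^{-|X|}<1$, there are at most $K|X|$ additions. If $\mathcal A$ becomes empty, the list is a detector of size at most $(K+1)|X|\le L^{m+2}$.

Otherwise, every $Q\in\mathcal P$ detects less than a fraction $1/K$ of the remaining collection. Draw $A_1,\dots,A_K$ independently and uniformly from it. A fixed $Q$ detects at least $L^2$ of these sets with probability at most
$$\binom K{L^2}K^{-L^2}\le\frac1{(L^2)!}<2^{-L^2}.$$
By (4), the sets can be fixed so that every $Q\in\mathcal P$ detects fewer than $L^2$ of them.

Choose $P_i\in\mathcal P$ with $P_i(A_i)>\epsilon$. The initial part of the list ensures that no point of $A_i$ has $P_i$-mass above $\gamma$. Let $\mathcal D$ be the class of Lemma 4. Under any $Q\in\mathcal P$, the empty set and those $D_i$ for which $Q$ detects $A_i$ form a $\gamma$-cover. Hence (6) holds for $\mathcal P$, contradicting the hypothesis. □

The next lemma is the main step toward Theorem 4. It builds envelopes by repeated doubling. The logarithmic potential is the one familiar from multiplicative update algorithms [17].

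*Lemma 6:* Suppose that the hypothesis of Lemma 5 holds for every subfamily of $\mathcal P$. Then, with $b=\lceil(n+1)/\gamma\rceil$,
$$E(\epsilon,b,\mathcal P)\le L^{(2m+6)b}.$$

*Proof:* Let $J=L^{m+2}$. We first show that there is no system $(P_i,A_i)$, $i=1,\dots,J$, with $P_i\in\mathcal P$ and
$$P_i(A_i)>\epsilon,\qquad P_j(A_i)\le\gamma\quad(j\ne i). \tag{7}$$
In such a system, a point $x\in A_i$ with $P_i(x)>\gamma$ belongs to no other $A_j$. At most $|X|$ indices therefore have such a point. Apply Lemma 4 to $K$ of the other indices. Under $P_i$, the pair $\{\emptyset,D_i\}$ is a $\gamma$-cover of the resulting class. That class is thus thin for the subfamily formed by these $K$ measures, a contradiction.

We now construct a tree. Each node is a pair $(\nu,\mathcal F)$, where $\nu$ is a measure and $\mathcal F\subseteq\mathcal P$ is nonempty. At the root, $\nu$ is the uniform distribution and $\mathcal F=\mathcal P$. At any node, let $\mathcal F'$ consist of the members of $\mathcal F$ for which $\nu$ is not an $\epsilon$-envelope. If $\mathcal F'$ is empty, the node is a leaf. For $P\in\mathcal F'$, put
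$$A_P=\{x:P(x)>\nu(x)\}.$$
Since (1) fails, $P(A_P)>\epsilon$.

We claim that at most $W=J^2L^2=L^{2m+6}$ of the sets $A_P$ can be selected so that every $Q\in\mathcal F'$ detects one of them. Keep one member of $\mathcal F'$ for each pattern that occurs. It suffices to treat these representatives. Let $\mathcal G$ be any nonempty set of them. For some $P\in\mathcal G$, the set $A_P$ is detected by at least a fraction $J^{-2}$ of $\mathcal G$. Indeed, if not, draw $P_1,\dots,P_J$ independently and uniformly from $\mathcal G$. A union bound over ordered pairs shows that the system $(P_i,A_{P_i})$ satisfies (7) with positive probability, which is impossible. Select this $A_P$, remove the representatives that detect it, and repeat. By (4), at most $2^{L^2}e^{-L^2}<1$ representatives remain after $W$ steps. This proves the claim.

For each selected set $A$, create the child
$$\big((1+1_A)\nu,\ \{Q\in\mathcal F':Q(A)>\gamma\}\big).$$
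If $A=A_P$, the mass increases by $\nu(A)\le P(A)\le1$. Also, only values $\nu(x)<1$ are doubled, so $\nu(x)\le2$ throughout the tree.

Let $Q$ belong to the family at a node of depth $t$. The potential
$$\sum_xQ(x)\log_2\nu(x)$$
equals $-n$ at the root and never exceeds $1$. Along each edge leading to the node, it increases by $Q(A)>\gamma$. Hence $t<(n+1)/\gamma$, and so $t\le b-1$. The tree therefore has at most $W^b$ nodes, and all of its measures have mass at most $b$.

Finally, follow any $P\in\mathcal P$ down from the root. As long as the current measure is not an $\epsilon$-envelope of $P$, some child contains $P$. Since the depth is finite, an envelope is eventually reached. □

It remains to use data to obtain a single envelope from a list. The following procedure is a variant of the tournaments in [6]. The symmetry argument in its proof is of the kind used for stable committees [14].

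*Lemma 7:* Suppose $E(\epsilon,b,\mathcal P)\le M$, and let $k=\lceil2/\epsilon\rceil(\lfloor\log_2M\rfloor+1)$. Then $\mathcal P$ is $(3\epsilon,kb,s)$-dominated with $s=\lceil(2/\epsilon^2)\ln(4M^{k+1})\rceil$.

*Proof:* Let $\nu_1,\dots,\nu_M$ be the list, and fix $P\in\mathcal P$. For a nonempty index set $I$ with $|I|\le k$, put
$$\nu_I=\sum_{j\in I}\nu_j,\qquad V_{I,i}=\{x:\nu_i(x)>\nu_I(x)\},\qquad\phi(I)=\max_iP(V_{I,i}).$$
Some $\nu_i$ is an $\epsilon$-envelope of $P$. Applying (1) to $A\setminus V_{I,i}$ shows that $\nu_I$ is an $(\epsilon+\phi(I))$-envelope of $P$.

We show that some $I$ has $\phi(I)\le\epsilon$. Let $r=\lceil2/\epsilon\rceil$, and draw $i,j_1,\dots,j_r$ independently and uniformly from any nonempty pool of indices. By symmetry, for each $x$,
$$\Pr\{\nu_i(x)>\max_t\nu_{j_t}(x)\}\le\frac1{r+1}\le\frac\epsilon2 .$$
By averaging and Markov's inequality, some set $I_1$ of at most $r$ indices satisfies $P(V_{I_1,i})\le\epsilon$ for at least half of the indices $i$ in the pool. Start with the full pool, remove these indices, and repeat. After at most $\lfloor\log_2M\rfloor+1$ rounds the pool is empty, and the union of the chosen sets is the required $I$.

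There are at most $M^{k+1}$ sets $V_{I,i}$. With probability at least $1/2$, their frequencies in $s$ samples are all within $\epsilon/2$ of their probabilities. A minimizer of the empirical version of $\phi$ then has $\phi(I)\le2\epsilon$. Return the corresponding $\nu_I$. □

*Proof of Theorems 4 and 5:* We begin with a uniformity argument. For Theorem 4, let $m^*(n,\epsilon)$ be the supremum of $m(\epsilon,1/2,\mathcal D,\mathcal Q)$ over all $\mathcal Q\subseteq\mathcal P_n$ and all classes thin for $\mathcal Q$. For Theorem 5, allow only $\mathcal Q=\mathcal P_n$. In either case, statement 1) implies that $m^*$ is polynomial.

Indeed, suppose not. For each integer $c\ge2$ there are then $n_c$, $\epsilon_c$, and an admissible pair $(\mathcal D,\mathcal Q)$ whose sample complexity exceeds $(n_c/\epsilon_c)^c$. By Lemma 1, part 2), no class on $\{0,1\}^n$ needs more than $2^{n+2}/\epsilon^2$ samples at confidence $1/2$. Hence $n_c>c-4$. Pass to a subsequence on which the $n_c$ are distinct, and use the pair $(\{\emptyset\},\mathcal P_n)$ in all other dimensions. The resulting sequence has polynomial entropy but is not polynomially learnable, contrary to 1).

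We may therefore take $m=\max\{1,m^*(n,\epsilon/4)\}$ in (5), and both $m$ and $1/\gamma$ are polynomial.

For Theorem 4, "1) ⇒ 2)" now follows from Lemma 6, and "2) ⇒ 3)" from Lemma 7. Since domination passes to subfamilies, "3) ⇒ 1)" follows from (2).

For Theorem 5, "1) ⇒ 2)" follows from Lemma 5, which does not use convexity. For "2) ⇒ 1)", polynomial entropy and Lemma 3 give an $\epsilon$-cover for $\overline d_{\mathcal P_n}$ whose logarithmic size is polynomial. Lemma 1, part 2), then gives polynomial learnability. □

For convex families, the two hypotheses of Theorem 1 are thus special cases of one exact condition. An $\epsilon/2$-cover in total variation is an $(\epsilon,\epsilon/2)$-detector. If the family contains a closed ball of radius $\lambda$ about $P_0$, then the $2^n$ measures $(1-\lambda)P_0+\lambda\delta_x$ form an $(\epsilon,\lambda/2)$-detector.

## VI. Examples

*Example 1:* Fix $c\ge1$. Let $\mathcal P$ consist of all densities $p$ on $\mathbb R$ whose standard deviation $\sigma$ satisfies $\sigma\sup p\le c$. Location and scale are unrestricted, and no smoothness is assumed.

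This family has empty interior. Because it contains all translates of its members, it is neither totally bounded nor uniformly dominated. It also cannot be estimated in total variation, since it contains the uniform distribution on any half of the cells of an arbitrarily fine equal partition of $[0,1]$.

Nevertheless, two samples suffice for domination. Let $\mu$ be the mean and $w=|x_1-x_2|$. The density bound gives $\Pr\{w<\sigma/(8c)\}\le1/4$. Chebyshev's inequality gives $\Pr\{|x_i-\mu|>3\sigma\}\le1/9$. With probability greater than $1/2$, therefore,
$$\sigma/(8c)\le w\le6\sigma,\qquad|x_1-\mu|\le3\sigma .$$
Let $\nu$ have constant density $6c/w$ on the interval with center $x_1$ and radius $8cw(3+\epsilon^{-1/2})$. On the event above, this density bounds $p$ on the interval, and the interval has probability at least $1-\epsilon$. Thus $\nu$ is an $\epsilon$-envelope of mass $96c^2(3+\epsilon^{-1/2})$. Rounding its parameters outward to rationals makes the estimate countably valued, at an arbitrarily small cost in mass. By Theorem 2, UBME characterizes learnability under $\mathcal P$ and under each of its subfamilies.

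*Example 2:* Let $k=k(n)\in\{0,\dots,n\}$, and consider the closed convex family
$$\mathcal P_n=\{P:P(x)\le2^{-k}\text{ for all }x\in\{0,1\}^n\}.$$
We show that polynomial entropy characterizes polynomial learnability under $(\mathcal P_n)$ if and only if
$$\min\{k,n-k\}=O(\log n).$$

The uniform distribution alone is an $(\epsilon,\epsilon2^{k-n})$-detector. The extreme points of $\mathcal P_n$, which are the uniform distributions on sets of size $2^k$, form an $(\epsilon,\epsilon)$-detector of size at most $2^{n2^k}$. Using the first when $n-k\le k$ and the second otherwise, we obtain sufficiency from Theorem 5.

For necessity, let $A$ be a uniformly random set of size $2^k$. Some member of $\mathcal P_n$ gives it probability one. For fixed $Q\in\mathcal P_n$, the mean of $Q(A)$ is $2^{k-n}$. If $\gamma\ge2^{k-n+1}$, Hoeffding's inequality for sampling without replacement [11] gives $\Pr\{Q(A)>\gamma\}\le\exp(-2^k\gamma^2/2)$. Consequently,
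$$\ln T(1/2,\gamma,\mathcal P_n)\ge2^k\gamma^2/2 .$$
If $\min\{k,n-k\}/\log n$ is unbounded, this violates statement 2) of Theorem 5 for every polynomial $1/\gamma$.

## VII. Conclusions

Uniformly bounded metric entropy characterizes learnability whenever an envelope of bounded mass can be obtained from a sample. For closed convex families, this hypothesis is exactly what is needed for the criterion to hold on all closed convex subfamilies. For arbitrary families on the Boolean cube, its polynomial version is exactly what is needed for the polynomial criterion to hold on all subfamilies. For a convex family on the cube considered by itself, the exact condition is the existence of detectors of at most exponential size, with an inverse polynomial threshold.

Two questions are not settled here. The first is whether, on an infinite space, statements 2) and 3) of Theorem 3 remain equivalent without convexity. Lemma 6 does not answer this, because its bounds depend on $\log|X|$. The second is to characterize the nonconvex families that satisfy the polynomial criterion themselves. For these, the envelope condition of Theorem 4 is sufficient and the detector condition of Theorem 5 is necessary.

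## Appendix: A Closed Convex Counterexample

Here we prove "4) ⇒ 1)" of Theorem 3. The first step is a classical disjointness argument; compare [2], [4], and Rosenthal's lemma [19].

*Lemma 8:* If $\mathcal P$ is not uniformly dominated, there are $\alpha>0$, measures $P_1,P_2,\ldots\in\mathcal P$, and disjoint measurable sets $B_1,B_2,\ldots$ such that
$$P_j(B_j)\ge\alpha,\qquad P_i(B_j)\le2^{-j}\quad(i\ne j).$$

*Proof:* For some $\epsilon>0$, no finite measure is an $\epsilon$-envelope of the whole family. We can therefore choose $P_i$ and $A_i$ successively so that
$$P_i(A_i)>\epsilon+\frac{2^{i+1}}\epsilon\sum_{l<i}P_l(A_i).$$
Then $P_l(A_i)<\epsilon2^{-i-1}$ for $l<i$. The sets $B_i=A_i\setminus\bigcup_{l>i}A_l$ are disjoint, and $P_i(B_i)\ge\alpha:=\epsilon/2$.

We now pass to a subsequence. Suppose that $i_1,\dots,i_{j-1}$ have been chosen, together with an infinite pool of unused indices $i$ satisfying $P_i(B_{i_r})\le2^{-r}$ for all $r<j$. By disjointness, all but finitely many $l$ in the pool satisfy $P_{i_r}(B_l)\le2^{-j}$ for all $r<j$. Take $2^j$ such indices $l$. Every probability measure gives mass at most $2^{-j}$ to at least one of the corresponding sets. Hence one of them, which we call $i_j$, satisfies $P_i(B_{i_j})\le2^{-j}$ for infinitely many other indices $i$ in the pool. These indices form the next pool. Renumbering completes the proof. □

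The construction uses graphs of polynomials over finite fields, as in the designs of Nisan and Wigderson [18]. Distinct graphs are almost disjoint, while a few values of a random polynomial are independent.

Let $\mathcal P$ be closed and convex, but not uniformly dominated, and apply Lemma 8. For each $m\ge1$, choose a prime $q_m\ge8(m+1)^2/\alpha$. Choose disjoint sets $I_m$ of positive integers with
$$|I_m|=q_m^2,\qquad\sum_{j\in I_m}2^{-j}\le1/q_m ,$$
and identify $I_m$ with $\mathbb F_{q_m}\times\mathbb F_{q_m}$. For a polynomial $f$ over $\mathbb F_{q_m}$ of degree at most $m$, define
$$C_f=\bigcup_uB_{(u,f(u))},\qquad P_f=\frac1{q_m}\sum_uP_{(u,f(u))}.$$
We say that $C_f$ belongs to block $m$. Let $\mathcal D$ consist of $\emptyset$ and the sets $C_f$ from all blocks, and let
$$\mathcal Q=\{Q\in\mathcal P:Q(B_j)\le2/q_m\text{ for all }m\text{ and all }j\in I_m\}.$$
The class $\mathcal D$ is countable. The family $\mathcal Q$ is closed and convex, and by Lemma 8 it contains every $P_f$.

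*The UBME condition holds.* Let $Q\in\mathcal Q$. Rules from different blocks are disjoint. Distinct polynomials of degree at most $m$ agree at no more than $m$ points, so distinct rules from block $m$ satisfy
$$Q(C_f\cap C_g)\le2m/q_m\le1/m .$$
Given $t>0$, put $k=\lceil2/t\rceil$. If $k$ rules from blocks $m>k^2$ each had measure greater than $t$, their union would have measure greater than $kt-\binom k2/k^2>1$. So there are fewer than $k$ such rules. Together with $\emptyset$ and the finitely many rules in blocks $m\le k^2$, they form a $t$-cover. Its size is bounded independently of $Q$.

*The class is not learnable.* Consider an estimator using $m\ge1$ observations, and write $q=q_m$. Choose independent uniform polynomials $f$ and $g$ from block $m$. Let the feature distribution be $(P_f+P_g)/2\in\mathcal Q$, and let the labels be given by $C_f$, so that $R^*=0$.

Generate the $m$ training points and one test point as follows. For $t=1,\dots,m+1$, draw independently a uniform $u_t\in\mathbb F_q$ and a fair bit $\xi_t$. Put $j_t=(u_t,f(u_t))$ if $\xi_t=1$, and $j_t=(u_t,g(u_t))$ otherwise. Then draw $x_t$ from $P_{j_t}$. Define the auxiliary labels
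$$z_t=\xi_t\,1\{x_t\in B_{j_t}\}.$$
The true label equals $z_t$ unless $f(u_t)=g(u_t)$, or $x_t\in B_j$ for some $j\in I_m\setminus\{j_t\}$. For each $t$, these exceptions have total probability at most $2/q$.

Condition on $u_1,\dots,u_{m+1}$, and suppose that they are distinct. Whatever the bits $\xi_t$ are, the second coordinates of the $j_t$ are independent and uniform, because each polynomial is evaluated at no more than $m+1$ distinct points. Thus the sequence $(j_t,x_t)_{t\le m+1}$ is independent of the bits. Let $H'$ be the output of the estimator on $(x_t,z_t)_{t\le m}$. Then $\xi_{m+1}$ is independent of $(H',j_{m+1},x_{m+1})$. Since $x_{m+1}\in B_{j_{m+1}}$ with probability at least $\alpha$, the conditional probability that $H'(x_{m+1})\ne z_{m+1}$ is at least $\alpha/2$.

The $u_t$ fail to be distinct with probability at most $(m+1)^2/(2q)$. The output $H$ on the true labels therefore satisfies
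$$\mathbb E\,R(H)\ge\frac\alpha2-\frac{(m+1)^2}{2q}-\frac{2(m+1)}q\ge\frac\alpha4 .$$
An estimator meeting Definition 1 with $\epsilon=\delta=\alpha/10$ would have $\mathbb E\,R(H)\le\alpha/5$. Since $m$ was arbitrary, $\mathcal D$ is not learnable with respect to $\mathcal Q$. □

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, 1997.

[2] R. G. Bartle, N. Dunford, and J. Schwartz, "Weak compactness and vector measures," *Canad. J. Math.*, vol. 7, 1955.

[3] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theor. Comput. Sci.*, vol. 86, 1991.

[4] M. Blanchard, A. Shetty, and A. Rakhlin, "Characterizing online and private learnability under distributional constraints via generalized smoothness," arXiv:2602.20585, 2026.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

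[6] F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. T. Ash, A. Krishnamurthy, and D. J. Foster, "The coverage principle: How pre-training enables post-training," arXiv:2510.15020, 2025.

[7] M. Darnstädt and H. U. Simon, "Smart PAC-learners," *Theor. Comput. Sci.*, vol. 412, 2011.

[8] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," in *Proc. STACS*, 2013.

[9] R. M. Dudley, S. R. Kulkarni, T. J. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[10] S. Dughmi and A. F. Pour, "Relatively smart: A new approach for instance-optimal learning," arXiv:2603.01346, 2026.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[12] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *TheoretiCS*, 2024.

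[13] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Do PAC-learners learn the marginal distribution?" in *Proc. ALT*, 2025; arXiv:2302.06285.

[14] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[15] S. R. Kulkarni and M. Vidyasagar, "Learning decision rules for pattern classification under a family of probability measures," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[16] T. Lechner and S. Ben-David, "Impossibility of characterizing distribution learning: A simple solution to a long-standing problem," arXiv:2304.08712, 2023.

[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[18] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[19] H. P. Rosenthal, "On relatively disjoint families of measures, with some applications to Banach space theory," *Studia Math.*, vol. 37, 1970.

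[20] M. Vidyasagar, S. Balaji, and B. Hammer, "Closure properties of uniform convergence of empirical means and PAC learnability under a family of probability measures," *Syst. Control Lett.*, vol. 42, 2001.

[21] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade, "The role of coverage in online reinforcement learning," arXiv:2210.04157, 2022.
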